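\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PO}{Player~$1$\xspace}
\newcommand{\PT}{Player~$2$\xspace}
\newcommand{\win}{\mathrm{win}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}

\begin{document}
\title{Playing Against a Partially-Known Opponent:\\ Beating $k^\varepsilon$ of $k$ Colors Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beating $k^\varepsilon$ of $k$ Colors Is NP-Hard}
\institute{}
\maketitle

\begin{abstract}
In a {\em color-restricted adversary} (CRA) game, the opponent secretly follows one of $k$ known strategies, called colors. Asta and Avni proved that it is NP-complete to decide whether a single strategy beats all $k$ colors. We strengthen their theorem to a gap theorem. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish games in which some strategy beats all $k$ colors from games in which no strategy beats more than $k^\varepsilon$ of them. This holds already for acyclic reachability games with at most $k^\varepsilon$ vertices. The reduction is deterministic and does not use the PCP theorem. The gap is optimal: under the Exponential Time Hypothesis, NP-hardness fails once $k^\varepsilon$ is replaced by any efficiently computable bound $k^{o(1)}$. It follows that, both for a uniformly random color and for mixed strategies, it is NP-hard to tell value $1$ from value at most $k^{\varepsilon-1}$, which nearly matches a trivial $k$-approximation. We also show that the threshold problem for mixed strategies in parity CRA games is NP-complete; the earlier upper bound was PSPACE.

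\keywords{Graph games \and partial-information games \and hardness of approximation}
\end{abstract}

\section{Introduction}
In reactive synthesis~\cite{PR89}, a controller is obtained as a winning strategy for \PO in a game on a graph, and \PT stands for the environment. A designer often knows something about that environment. She may know, say, the program of a robot that shares the floor with hers, but not the task that it was given. Asta and Avni~\cite{AA26} model this situation by {\em color-restricted adversary} (CRA) games. \PT has $k$ publicly known memoryless strategies, the {\em colors}, and follows one of them throughout the play. \PO sees her moves but not her color. The main theorem of~\cite{AA26} states that deciding whether he can beat all the colors with one strategy is NP-complete.

A natural reaction to this theorem is to ask for less. Suppose that a controller that handles every behavior of the environment exists. Can we efficiently find one that handles half of them, or at least $\sqrt{k}$ of them? To study the question, we write $\win(\G)$ for the largest number of colors that a single strategy beats in $\G$.

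\begin{example}
\PO must walk through one of $k$ doors, where $k$ is even, and color $i$ opens only door $i$. Each color can be beaten on its own, yet $\win(\G)=1$. If he first sees a move of \PT that reveals whether her color is even, then $\win(\G)=2$. If her move reveals the color itself, then $\win(\G)=k$, and he wins the game.
\end{example}

\paragraph{Beating a few of the colors.}
Our main result, Thm.~\ref{thm:main}, is that for every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish
\[
\win(\G)=k \qquad\text{from}\qquad \win(\G)\le k^{\varepsilon}.
\]
The lower bound of~\cite{AA26} is the same statement with $k-1$ in place of $k^\varepsilon$. Our hard instances are acyclic reachability games with at most $k^\varepsilon$ vertices, in which \PT never has more than two moves. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm constructs a controller that beats more than $k^\varepsilon$ colors, even when it is promised that \PO wins.

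Under the Exponential Time Hypothesis (ETH), this is where NP-hardness ends: for an efficiently computable bound $k^{o(1)}$, the problem has a subexponential algorithm. Some hardness persists below that point. For every fixed $\delta\in(0,1/3)$, the bound $2^{(\log k)^{2/3+\delta}}$ admits no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms (Prop.~\ref{prop:quasi}).

The main difficulty is that \PO may not lose even one color in the positive instances. Our reduction has a test that makes him lose certain colors, and he loses almost all of them if the input formula is unsatisfiable. To win in the satisfiable case, he must be able to set aside beforehand the colors that the test would cost him. But he can set colors aside in the unsatisfiable case as well, so these colors cannot simply be awarded to him. We take the colors to be the points of an affine space, let him set aside only hyperplanes, and make him play the same game again, one dimension lower, on each hyperplane.

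\paragraph{Random colors and mixed strategies.}
Two quantitative versions are studied in~\cite{AA26}. In one the color is drawn from a known distribution, and in the other \PO randomizes against the worst color. For both, we show that the trivial approximation ratio $k$ cannot be improved to $k^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$, and that the hard gap is between value $1$ and value at most $k^{\varepsilon-1}$. For mixed strategies, where~\cite{AA26} gives a PSPACE bound, we show that the threshold problem is NP-complete.

\paragraph*{Related work}
The closest work is~\cite{AA26}. Its reduction from 3SAT has one color per clause, and a strategy beats the clauses that its assignment satisfies. Combined with H{\aa}stad's theorem~\cite{Has01}, it gives a gap of $k$ versus $(7/8+\varepsilon)k$. A ratio of $k^{1-\varepsilon}$ is easy to obtain if \PO is allowed to lose the positive instances. Let him scan the vertices of a graph, where picking $v$ wins color $v$ and forfeits the remaining colors adjacent to $v$, and colors left at the end are lost. Then $\win(\G)$ is the independence number, and~\cite{Zuc07} applies. This argument says nothing about games that \PO wins. We know of no earlier result that separates such games from games in which only a polynomially small fraction of the colors can be beaten.

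\paragraph{POMDPs and multi-environment MDPs.}
Hiding a clause from the controller is an idea that goes back to~\cite{PT87}. Bonet~\cite{Bon09} proves that policy existence is NP-complete for deterministic POMDPs of polynomial diameter. Lusena, Goldsmith, and Mundhenk~\cite[Thm.~4.7]{LGM01} separate value $1$ from any positive constant in unobservable MDPs, by chaining polynomially many copies of a gadget. Every copy draws a fresh random clause, so the corresponding CRA game has exponentially many colors. We borrow their chaining for our last step, with a constant number of copies.

CRA games are multi-environment MDPs~\cite{RS14} with deterministic transitions, so our lower bounds apply to this fragment under both the prior and the universal semantics~\cite{BR26}. With stochastic transitions, almost-sure reachability is PSPACE-complete~\cite{VJJ23}. ETH-based lower bounds for planning in the related latent MDPs appear in~\cite{CDGR24}.

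\paragraph{Codes and dispersers.}
The use of dispersers to create polynomial gaps follows Umans~\cite{Uma99} and Zuckerman~\cite{Zuc07}. Our test (Lem.~\ref{lem:test}) is a gap instance of the minimum label path problem~\cite{HMS07}, a relative of minimum monotone satisfying assignment~\cite{DS04}. It serves here only as a tool, and we prove it in full from the expanders of Guruswami, Umans, and Vadhan~\cite{GUV09}. Singling out one member of a short list by a random evaluation is a familiar step in list decoding; see~\cite{STV01}. Lem.~\ref{lem:planes} is the pairwise-independent sampling argument of~\cite{CG89}.

\section{CRA Games and Beatable Sets of Colors}
We use the model of~\cite{AA26}. A CRA arena is $\zug{V,E,K,l}$. Here $\zug{V,E}$ is a directed graph in which every vertex has a successor, $V$ is split into the vertices $V_1$ of \PO and $V_2$ of \PT, and $K$ is a set of $k$ colors. The function $l$ labels the edges that leave $V_2$ by subsets of $K$, so that at every $v\in V_2$ each color appears on exactly one outgoing edge. A game $\G$ consists of an arena, an initial vertex $v_0$, and an objective. Labels are written explicitly, as $k$-bit vectors, and the size of $\G$ is at least $k$. A {\em sink} is a \PO vertex whose only edge is a self-loop. Logarithms are in base $2$.

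\paragraph*{Objectives}
A {\em reachability} objective asks that the play visit a target vertex. A {\em parity} objective gives each vertex an index and asks that the largest index seen infinitely often be odd. Reachability reduces to parity by turning the targets into sinks.

We call a game {\em simple} if it is a reachability game with two sinks $\top$ and $\bot$, its only target is $\top$, its only cycles are the loops on these sinks, and every \PT vertex has at most two outgoing edges.

\paragraph*{Strategies}
A strategy $\sigma$ of \PO maps each finite path that starts in $v_0$ and ends in $V_1$ to a successor of its last vertex. Together with a color $g$, it determines a unique play. We say that $\sigma$ {\em beats} $g$ if this play satisfies the objective, and we write $W[\sigma]$ for the set of colors that $\sigma$ beats. A set $X\subseteq K$ is {\em beatable} if $X\subseteq W[\sigma]$ for some $\sigma$. Let
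\[
\win(\G)=\max_\sigma |W[\sigma]| .
\]
\PO \emph{wins} $\G$ if $\win(\G)=k$.

\paragraph*{The explicit game}
Winning is defined in~\cite{AA26} through a game on {\em configurations} $\zug{v,L}$, where $\emptyset\ne L\subseteq K$ holds the colors that are still possible. A move of \PO leaves $L$ unchanged. \PT may take an edge $e$ if $L\cap l(e)\neq\emptyset$, and this intersection then replaces $L$. The configurations with a given $L$ form {\em copy} $L$. Since $L$ eventually stabilizes, the plays from $\zug{v_0,X}$ correspond to the paths that agree with at least one color of $X$. Hence a nonempty $X$ is beatable iff \PO wins the explicit game from $\zug{v_0,X}$. By memoryless determinacy of parity games, he may then use a strategy that depends only on the configuration. The two definitions of winning therefore coincide.

\begin{definition}[The gap problem]
Let $t$ be a nonnegative function. An instance of $\Gap[t]$ is a CRA game $\G$ with $k>t(k)$ colors that satisfies either $\win(\G)=k$ or $\win(\G)\le t(k)$. The task is to decide whether $\win(\G)=k$.
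\end{definition}

By~\cite[Thm.~1]{AA26}, deciding whether \PO wins is in NP for parity objectives and is NP-hard for reachability objectives. In our notation, every $\Gap[t]$ is in NP, and $\Gap[k-1]$ is NP-hard. ETH~\cite{IP01} asserts that, for some $\delta>0$, 3SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$.

\section{Playing to Beat a Few of the Colors}
This section is devoted to our main result. Hardness is with respect to deterministic polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every fixed $\varepsilon\in(0,1)$, the problem $\Gap[k^\varepsilon]$ is NP-hard, even for simple games with at most $k^\varepsilon$ vertices.
\item Let $t(k)\le k^{o(1)}$, with $\lfloor t(k)\rfloor$ computable in time polynomial in $k$. Then $\Gap[t]$ is solvable in time $2^{N^{o(1)}}$ for parity games of size $N$. In particular, it is not NP-hard unless ETH fails.
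\end{enumerate}
\end{theorem}

\subsection{Lower bound}
Let $\varphi=C_1\wedge\dots\wedge C_M$ be a 3CNF formula over $m$ variables, with $m,M\ge1$. The construction has two parameters: an integer $a\ge7$, which controls the gap, and a power of two $b\ge\max\set{m,M,a^2}$. We set
\[
q=b^{a},\qquad h=b^{a-3},\qquad Q=q^{a}=b^{a^2},\qquad R=mq,\qquad c=5a^3 .
\]
There are $a$ levels. For a level $j\in[a]=\set{1,\dots,a}$, let
\[
\Sigma_j=\F_q^{\,aj}\qquad\text{and}\qquad \Lambda_j=h^{aj}/b .
\]
We call the elements of $\Sigma_j$ {\em symbols}. There are $Q^j$ of them.

We first build a test for each level. We then turn symbols into sets of colors and assemble the game.

\paragraph*{A test for satisfiability}
A {\em test graph} over $\Sigma_j$ is a directed acyclic graph with a designated source and terminal, in which every vertex $u$ carries a set $\lambda(u)\subseteq\Sigma_j$. A path is {\em complete} if it leads from the source to the terminal. For a path $\pi$, let $\lambda(\pi)$ be the union of the sets on its vertices.

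\begin{lemma}\label{lem:test}
For every $j\in[a]$, one can construct in time $b^{O(a^6)}$ a test graph $D_j$ over $\Sigma_j$, with at most $b^{11a^6}$ vertices, such that:
\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, then some complete path $\pi$ has $|\lambda(\pi)|\le R$;
\item[(b)] if $\varphi$ is unsatisfiable, then every complete path $\pi$ has $|\lambda(\pi)|\ge\Lambda_j$.
\end{enumerate}
\end{lemma}

The proof uses the following result.

\begin{theorem}[{\cite[Thm.~3.3]{GUV09}}]\label{thm:guv}
Let $q$ be a prime power, let $m,d\ge1$ and $h\ge2$ be integers, and let $A\in\F_q[Y]$ be irreducible of degree $m$. View $z\in\F_q^m$ as a polynomial of degree less than $m$, and for $r\in\F_q$ let
\[
H_r(z)=\big(z(r),\ (z^{h}\bmod A)(r),\ \dots,\ (z^{h^{d-1}}\bmod A)(r)\big)\in\F_q^{\,d}.
\]
Then every $S\subseteq\F_q^m$ with $|S|\le h^d$ satisfies
\[
\big|\set{(r,H_r(z)) : r\in\F_q,\ z\in S}\big|\ \ge\ \big(q-(m-1)(h-1)d\big)\cdot|S| .
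\]
\end{theorem}

\begin{proof}[of Lem.~\ref{lem:test}]
Let $d=aj$, so that $d\le a^2\le b$. Take the maps $H_r$ of Thm.~\ref{thm:guv} for our $q,m,d,h$. We call $r$ a {\em seed}. Note that
\begin{equation}\label{eq:loss}
(m-1)(h-1)d\ \le\ b^2h\ =\ q/b .
\end{equation}
In characteristic two, the field and the polynomial $A$ can be constructed deterministically in time polynomial in $m$ and $\log q$~\cite{Sho90}. Since $q$ and $h$ are powers of two, every $H_r$ is additive, as observed in~\cite{Che10}.

We apply $H_r$ only to {\em strings}, that is, to elements of $\set{0,1}^m=\F_2^m\subseteq\F_q^m$, which we also read as assignments. Let $e_i$ be the $i$-th unit vector. For a string $x$, let $x|_i=(x_1,\dots,x_i,0,\dots,0)$. For a tuple $\rr=(r_1,\dots,r_c)$ of seeds, write $H_\rr(z)=(H_{r_1}(z),\dots,H_{r_c}(z))\in\Sigma_j^{\,c}$.

\smallskip\noindent{\bf The graph.}
$D_j$ is a sequence of {\em stages}, one for every $\rr\in\F_q^{\,c}$. Each stage has an entry and an exit, which carry no symbols, and the exit of a stage is the entry of the next. The source is the first entry and the terminal is the last exit. In stage $\rr$, a path declares a fingerprint $f$. Then, for each clause, it spells out bit by bit an assignment that satisfies the clause and has fingerprint $f$.

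Formally, the inner vertices of stage $\rr$ are the tuples $\zug{\rr,f,\ell,i,w,\beta}$ with $f,w\in\Sigma_j^{\,c}$, $\ell\in[M]$, $0\le i\le m$, and $\beta\in\set{0,1}$. Such a vertex carries the entries of $w$ if $i\ge1$, and no symbols if $i=0$. The edges are the following.
\begin{itemize}
\item The entry has an edge to $\zug{\rr,f,1,0,0,0}$ for every $f$.
\item For $i<m$ and each bit $\xi$, the vertex $\zug{\rr,f,\ell,i,w,\beta}$ has an edge to
\[
\zug{\rr,\ f,\ \ell,\ i+1,\ w+\xi H_\rr(e_{i+1}),\ \beta'},
\]
where $\beta'=1$ iff $\beta=1$ or setting variable $i+1$ to $\xi$ satisfies $C_\ell$.
\item The vertex $\zug{\rr,f,\ell,m,f,1}$ has an edge to $\zug{\rr,f,\ell+1,0,0,0}$ if $\ell<M$, and to the exit if $\ell=M$.
\end{itemize}
By additivity, a path that has spelled the first $i$ bits of $x$ has $w=H_\rr(x|_i)$. So the paths through stage $\rr$ are given by the sequences of strings $x^1,\dots,x^M$ in which $x^\ell$ satisfies $C_\ell$ for every $\ell$ and $H_\rr(x^1)=\dots=H_\rr(x^M)$. The symbols on such a path are the $H_{r_\nu}(x^\ell|_i)$, for $\nu\in[c]$, $\ell\in[M]$, and $i\in[m]$.

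Since $|\Sigma_j|\le b^{a^3}$, the number of vertices is at most
\[
1+q^c\big(1+2M(m+1)|\Sigma_j|^{2c}\big)\ \le\ b^{5a^4+10a^6+4}\ \le\ b^{11a^6}.
\]
The graph can be written down in time $b^{O(a^6)}$.

\smallskip\noindent{\bf Proof of (a).}
Use one satisfying assignment $x$ for all clauses in all stages. Every symbol on the resulting path is $H_r(x|_i)$ for some $r\in\F_q$ and $i\in[m]$. There are at most $mq=R$ such symbols.

\smallskip\noindent{\bf Proof of (b).}
Let $\pi$ be a complete path, let $F=\lambda(\pi)$, and suppose that $|F|<\Lambda_j=h^d/b$. We show that $\varphi$ is satisfiable. Call a string $z$ {\em heavy} if $H_r(z)\in F$ for at least $2q/b$ seeds $r$.

First, there are fewer than $h^d$ heavy strings. Otherwise, let $S$ be a set of exactly $h^d$ of them, and count the distinct pairs $(r,H_r(z))$ with $z\in S$. At most $q|F|$ pairs have their second component in $F$, and each $z\in S$ contributes at most $q-2q/b$ other pairs. The total is at most
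\[
q|F|+(q-2q/b)h^d\ <\ (q-q/b)h^d,
\]
which contradicts Thm.~\ref{thm:guv} and~\eqref{eq:loss}.

Next, we find a stage in which $\pi$ can spell only one string. A {\em candidate} is a string of the form $z$ or $z+e_i$, where $z$ is heavy or zero and $i\in[m]$. There are at most $(m+1)h^d\le q^d$ candidates. The heavy strings and the candidates depend only on $F$. Choose $\rr\in\F_q^{\,c}$ uniformly at random, and consider two kinds of bad events.
\begin{itemize}
\item A given candidate $z$ that is not heavy has $H_\rr(z)\in F^c$. The probability is at most $(2/b)^c$.
\item Two given distinct heavy strings $z,z'$ have $H_\rr(z)=H_\rr(z')$. Then every $r_\nu$ is a root of the nonzero polynomial $z-z'$. The probability is at most $(m/q)^c\le(2/b)^c$.
\end{itemize}
There are at most $q^d+h^{2d}\le q^{2d}\le b^{2a^3}$ bad events. As $b\ge4$, each has probability at most $b^{-c/2}=b^{-5a^3/2}$. We can therefore fix a tuple $\rr$ for which none occurs.

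Being complete, $\pi$ crosses stage $\rr$. Let $x^1,\dots,x^M$ be strings that it spells there, and fix $\ell$. We claim that $x^\ell|_i$ is heavy for all $i\in[m]$. By induction, $x^\ell|_{i-1}$ is heavy or zero, so $x^\ell|_i$ is a candidate. All entries of $H_\rr(x^\ell|_i)$ appear on $\pi$ and thus lie in $F$. Since no bad event of the first kind occurs, $x^\ell|_i$ is heavy.

Taking $i=m$, we see that $x^1,\dots,x^M$ are heavy. They have the same image under $H_\rr$, and no bad event of the second kind occurs, so they are equal. This string satisfies every clause. \qed
\end{proof}

\paragraph*{Symbols as hyperplanes}
The colors of level $j$ are the points of $K_j=\F_Q^{\,j}$. In particular, $K_0$ has one color, the empty tuple. For $j\ge1$ and $g=(g_1,\dots,g_j)\in K_j$, let $\bar g=(g_1,\dots,g_{j-1})\in K_{j-1}$. Since $|\Sigma_j|=Q^j$, we may identify $\Sigma_j$ with $\F_Q^{\,j}$ through their binary encodings. A symbol $y=(y_1,\dots,y_j)$ then names the hyperplane
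\[
P_y=\set{g\in K_j : g_j=y_1g_1+\dots+y_{j-1}g_{j-1}+y_j}.
\]
We need two properties of these hyperplanes. The first is immediate: the map $g\mapsto\bar g$ is injective on each $P_y$. The second is that any large family of hyperplanes covers almost all the colors.

\begin{lemma}\label{lem:planes}
If $\emptyset\ne F\subseteq\Sigma_j$, then at most $Q^{j+1}/|F|$ colors of $K_j$ lie outside $\bigcup_{y\in F}P_y$.
\end{lemma}
\begin{proof}
Let $X$ be the set of these colors, and assume that $X\ne\emptyset$. Choose $y\in\Sigma_j$ uniformly and let $Z=|X\cap P_y|$. Each color lies in $P_y$ with probability $1/Q$, so $Z$ has mean $\eta=|X|/Q$. Let $g\ne g'$. If $\bar g=\bar g'$, then no $P_y$ contains both. Otherwise, the vectors $(\bar g,1)$ and $(\bar g',1)$ are linearly independent, and $P_y$ contains both with probability $1/Q^2$. Hence $\mathbb{E}[Z(Z-1)]\le\eta^2$, and the variance of $Z$ is at most $\eta$. By Chebyshev's inequality,
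\[
|F|/Q^j\ \le\ \Pr[Z=0]\ \le\ 1/\eta\ =\ Q/|X| ,
\]
and the bound follows. \qed
\end{proof}

\paragraph*{The game}
We define simple games $\G_0,\dots,\G_a$, where $\G_j$ has the colors $K_j$. The game $\G_0$ consists of the sinks $\top$ and $\bot$, and it starts at $\top$. For $j\ge1$, the game $\G_j$ has three parts. Edges of \PT whose label would be empty are omitted.

\smallskip\noindent{\bf The inner game.}
$\G_j$ contains the arena of $\G_{j-1}$, including its sinks. In this part, a color $g\in K_j$ takes the edges that $\bar g$ takes in $\G_{j-1}$.

\smallskip\noindent{\bf The test.}
Every vertex $u$ of $D_j$ gives a \PT vertex $u^?$ and a \PO vertex $u$. At $u^?$, the colors in $\bigcup_{y\in\lambda(u)}P_y$ move to $\bot$, and the others move to $u$. For every edge $\zug{u,v}$ of $D_j$, there is an edge from $u$ to $v^?$. The terminal of $D_j$ gets an edge to $\top$. Every other vertex $u$ with no successor in $D_j$ gets an edge to $\bot$.

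\smallskip\noindent{\bf The selection.}
There are \PO vertices $s_1,\dots,s_R$, and $s_1$ is the initial vertex of $\G_j$. From $s_i$, he chooses a symbol $y\in\Sigma_j$ by moving to a \PT vertex $\zug{i,y}$. There, the colors in $P_y$ move to the initial vertex of the inner game, and the others move to $s_{i+1}$. Here $s_{R+1}$ denotes $u_0^?$, where $u_0$ is the source of $D_j$.

\smallskip
To see what the inner game is for, suppose that the colors in $P_y$ went straight to $\top$. \PO would then beat a $1/Q$ fraction of the $k$ colors for free, while the bound of Lem.~\ref{lem:planes} on the colors that survive the test is never below $Q$. For no choice of $Q$ are both $k/Q$ and $Q$ below $\sqrt k$. With the inner game, each selected hyperplane is worth only $\win(\G_{j-1})$ colors.

\begin{lemma}\label{lem:game}
The game $\G_a$ is simple, has $b^{a^3}$ colors and at most $b^{12a^6}$ vertices, and can be constructed from $\varphi$, $a$, and $b$ in time $b^{O(a^6)}$. If $\varphi$ is satisfiable, then \PO wins $\G_a$. Otherwise, $\win(\G_a)\le b^{6a^2}$.
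\end{lemma}
\begin{proof}
The game is simple by construction, and it has $Q^a=b^{a^3}$ colors. Level $j$ adds at most $R(1+Q^j)+2b^{11a^6}\le3b^{11a^6}$ vertices, so there are at most $2+3ab^{11a^6}\le b^{12a^6}$ in total. Each label is computed by going over the colors, which gives the time bound.

\smallskip\noindent{\bf The satisfiable case.}
We show by induction that \PO wins $\G_j$. This is clear for $j=0$. For $j\ge1$, Lem.~\ref{lem:test}(a) gives a complete path $\pi$ in $D_j$ with at most $R$ symbols. Take a sequence $y_1,\dots,y_R$ that contains all of them. \PO chooses $y_i$ at $s_i$. If the token enters the inner game, he switches to a winning strategy for $\G_{j-1}$. It beats $\bar g$ for every $g$, so he reaches $\top$. If the token enters the test, he follows $\pi$. In this case the color lies in none of the $P_{y_i}$, so no vertex along $\pi$ sends it to $\bot$, and again he reaches $\top$.

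\smallskip\noindent{\bf The unsatisfiable case.}
Let $U=b^{4a^2+1}$. We claim that for every $j\in[a]$,
\begin{equation}\label{eq:rec}
\win(\G_j)\ \le\ R\cdot\win(\G_{j-1})+U .
\end{equation}
Fix a strategy $\sigma$ in $\G_j$. Each \PT vertex of the selection has only one edge that avoids the inner game. So all colors that reach $s_i$ against $\sigma$ do so along the same path, and $\sigma$ chooses the same symbol $y_i$ against all of them.

Let $B_i\subseteq P_{y_i}$ be the set of colors that enter the inner game from $\zug{i,y_i}$. They enter it with a common history, after which $\sigma$ acts as some strategy $\sigma_i$ in $\G_{j-1}$. For $g\in B_i$, the strategy $\sigma$ beats $g$ iff $\sigma_i$ beats $\bar g$. Since $g\mapsto\bar g$ is injective on $P_{y_i}$, at most $\win(\G_{j-1})$ colors of $B_i$ are beaten. Summing over $i$ gives the first term of~\eqref{eq:rec}.

The remaining colors enter the test, also with a common history. Each vertex $u^?$ has at most one edge that avoids $\bot$. Hence all the colors that $\sigma$ beats in the test, if there are any, produce the same play, and this play traces a complete path $\pi$ of $D_j$. None of these colors lies in a hyperplane $P_y$ with $y\in\lambda(\pi)$. By Lem.~\ref{lem:test}(b) and Lem.~\ref{lem:planes}, their number is at most
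\[
\frac{Q^{j+1}}{\Lambda_j}\ =\ Q\cdot b\cdot(q/h)^{aj}\ =\ b^{a^2+1+3aj}\ \le\ U .
\]
This proves~\eqref{eq:rec}.

Since $\win(\G_0)=1$, induction on $j$ gives $\win(\G_j)\le U(R+1)^j$. Finally, $R+1\le b^{a+2}$, and so $\win(\G_a)\le b^{5a^2+2a+1}\le b^{6a^2}$. \qed
\end{proof}

\paragraph*{Making the arena small}
Lem.~\ref{lem:game} already gives a gap of $k$ versus $k^{6/a}$, but its arena has many more vertices than colors. Chaining copies of the game reverses this. Let $\G$ be a simple game with colors $K$ that does not start in a sink, and let $\tau\ge1$. The game $\G^\tau$ has the colors $K^\tau$ and consists of $\tau$ instances of $\G$. It starts in the first instance, and in the $i$-th instance a color acts as its $i$-th component. For $i<\tau$, the sink $\top$ of the $i$-th instance is removed, and the edges into it are redirected to the initial vertex of the next instance. All the sinks $\bot$ are merged. The result is again a simple game.

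\begin{lemma}\label{lem:chain}
$\win(\G^\tau)=\win(\G)^\tau$.
\end{lemma}
\begin{proof}
Playing an optimal strategy in every instance beats $\win(\G)^\tau$ colors. For the converse, let $\tau\ge2$ and fix a strategy. The play in the first instance depends only on the first component of the color, and it reaches the second instance for at most $\win(\G)$ values of that component. Each such value determines the history up to that point. From there on, the strategy acts as a strategy in $\G^{\tau-1}$, which by induction beats at most $\win(\G)^{\tau-1}$ values of the remaining components. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}(1)]
Fix an integer $a\ge\max\set{7,6/\varepsilon}$, and let $\tau=13a^4$. Given $\varphi$, let $b$ be the least power of two that is at least $\max\set{m,M,a^2}$, and output $\G=(\G_a)^\tau$. This game has $k=b^{13a^7}$ colors and at most
\[
\tau\cdot b^{12a^6}\ \le\ b^{13a^6}\ =\ k^{1/a}\ \le\ k^\varepsilon
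\]
vertices. Since $a$ is a constant, it is constructed in polynomial time. By Lem.~\ref{lem:game} and Lem.~\ref{lem:chain}, if $\varphi$ is satisfiable then $\win(\G)=k$, and otherwise $\win(\G)\le b^{6a^2\tau}=k^{6/a}\le k^\varepsilon$. \qed
\end{proof}

\begin{remark}[Synthesis]
Given a strategy as a finite-state machine, one can count the colors that it beats by simulating $k$ plays. So a polynomial-time algorithm that outputs such a strategy beating more than $k^\varepsilon$ colors whenever \PO wins would, when run with a clock, solve $\Gap[k^\varepsilon]$. No such algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\begin{remark}[Input size]
The games that we construct have size $N=O(k^{1+2\varepsilon})$, labels included. Since $\varepsilon$ is arbitrary, the ratio between the two cases can be made at least $N^{1-\delta}$ for every fixed $\delta>0$.
\end{remark}

\subsection{Upper bound}
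The upper bound comes from solving the explicit game for a few colors only. We treat its copies one at a time, as in the warm-up algorithm of~\cite{AA26}.

\begin{lemma}\label{lem:few}
Given a parity CRA game of size $N$ and a nonempty set $X$ of colors, one can decide whether $X$ is beatable, and if so find a strategy that beats it, in time $2^{|X|}\cdot N^{O(1)}$.
\end{lemma}
\begin{proof}
We process the copies $L\subseteq X$ in order of increasing size. At a configuration $\zug{v,L}$ with $v\in V_2$, the nonempty sets $L\cap l(e)$, over the edges $e$ that leave $v$, partition $L$. So either the configuration has a single successor, which is in copy $L$, or all its successors are in smaller copies. In the second case we call it a {\em fork}. A fork is winning for \PO iff all its successors are, which has already been determined.

Outside the forks, \PT has no choice to make. Hence \PO wins from a configuration of copy $L$ iff some path within the copy leads from it to a winning fork, or to a cycle of the copy whose largest index is odd. These conditions are checked by graph search in polynomial time, and the paths and cycles that are found describe the strategy. \qed
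\end{proof}

\begin{proof}[of Thm.~\ref{thm:main}(2)]
Choose any set $X$ of $\lfloor t(k)\rfloor+1$ colors. It is beatable if $\win(\G)=k$, and it is not beatable if $\win(\G)\le t(k)$. Lem.~\ref{lem:few} decides which is the case in time $2^{t(k)}N^{O(1)}$, which is $2^{N^{o(1)}}$ because $k\le N$. A 3CNF formula on $m$ variables has $O(m^3)$ distinct clauses. A polynomial-time reduction to $\Gap[t]$ would therefore solve 3SAT in time $2^{m^{o(1)}}$, contradicting ETH. \qed
\end{proof}

Below the NP-hardness threshold, the problem does not immediately become easy. Letting the number of levels grow gives the following.

\begin{proposition}\label{prop:quasi}
Fix $\delta\in(0,1/3)$ and let $t(k)=2^{(\log k)^{2/3+\delta}}$. If $\Gap[t]$ for simple games is solvable in polynomial time, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.
\end{proposition}
\begin{proof}
Fix an integer $\gamma\ge1$ with $(2\gamma+1)/(3\gamma+1)<2/3+\delta$. Given $\varphi$, let $b$ be the least power of two that is at least $\max\set{m,M,b_0}$, and let $a=(\log b)^\gamma$. If the constant $b_0$ is large enough, then $a\ge7$, $a^2\le b$, and
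\[
6(\log b)^{2\gamma+1}\ \le\ (\log b)^{(3\gamma+1)(2/3+\delta)} .
\]
The game $\G_a$ has $\log k=(\log b)^{3\gamma+1}$, so this inequality says that $b^{6a^2}\le t(k)$. Thus Lem.~\ref{lem:game} reduces 3SAT to $\Gap[t]$ in time $b^{O(a^6)}=2^{(\log b)^{O(1)}}$. \qed
\end{proof}

\section{Playing Against a Random Color}
Suppose now that the color is drawn from a known distribution $\mu$ with rational probabilities. These are the p-CRA games of~\cite{AA26}. The value of such a game is $\val_\mu(\G)=\max_\sigma\mu(W[\sigma])$.

\begin{theorem}\label{thm:prob}
For parity p-CRA games, a strategy that wins with probability at least $\val_\mu(\G)/k$ can be found in polynomial time. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\val_\mu(\G)=1$ from $\val_\mu(\G)\le k^{\varepsilon-1}$, even for simple games and uniform $\mu$.
\end{theorem}
\begin{proof}
Use Lem.~\ref{lem:few} to find the colors $g$ for which $\set{g}$ is beatable. If there are none, the value is $0$. Otherwise, play to beat the most probable of them, say $g^*$. Every set $W[\sigma]$ consists of such colors, so $\mu(W[\sigma])\le k\cdot\mu(g^*)$.

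For uniform $\mu$ we have $\val_\mu(\G)=\win(\G)/k$, and the hardness follows from Thm.~\ref{thm:main}(1). \qed
\end{proof}

\section{Playing with Randomization}
A {\em mixed strategy} $\rho$ maps each history that ends in $V_1$ to a distribution over the successors of its last vertex. Let $\rho[g]$ be the probability that the objective is satisfied when $\rho$ is played against color $g$. The {\em mixed value} of the game is $\val(\G)=\sup_\rho\min_{g\in K}\rho[g]$. We first express it in terms of beatable sets. The argument is Kuhn's~\cite{Kuh53}.

\begin{lemma}\label{lem:hull}
The vectors $(\rho[g])_{g\in K}$, over all mixed strategies $\rho$, form the convex hull of the indicator vectors of the sets $W[\sigma]$, over all pure strategies $\sigma$.
\end{lemma}
\begin{proof}
Given $\rho$, draw a pure strategy $\sigma$ by sampling its move from $\rho$ independently at each of the countably many histories. A play meets each history at most once. So, for every color $g$, the random $\sigma$ induces the same distribution on plays as $\rho$, and $\rho[g]=\Pr[g\in W[\sigma]]$. The vector of $\rho$ is therefore in the convex hull.

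Conversely, let $\sigma_1,\dots,\sigma_n$ be pure strategies with weights $\alpha_1,\dots,\alpha_n$ that sum to $1$. At a history, let $\rho$ consider the $\sigma_i$ that agree with all earlier moves of \PO, pick one of them with probability proportional to its weight, and make its move. If their total weight is $0$, the move is arbitrary. Along a history, these conditional probabilities telescope to the total weight of the $\sigma_i$ that agree with it. Hence, against each color, $\rho$ induces the same distribution on plays as drawing $\sigma_i$ with probability $\alpha_i$ at the start. \qed
\end{proof}

\begin{theorem}\label{thm:mixed}
\begin{enumerate}
\item Given a parity CRA game $\G$ and a rational $\theta$, deciding whether $\val(\G)\ge\theta$ is NP-complete.
\item For parity CRA games, $\val(\G)$ can be approximated within a factor of $k$ in polynomial time. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\val(\G)=1$ from $\val(\G)\le k^{\varepsilon-1}$, even for simple games.
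\end{enumerate}
\end{theorem}
\begin{proof}
We begin with hardness, for both items. If \PO wins, then $\val(\G)=1$. On the other hand, Lem.~\ref{lem:hull} gives $\sum_g\rho[g]\le\win(\G)$ for every $\rho$, so $\val(\G)\le\win(\G)/k$. Now apply Thm.~\ref{thm:main}(1).

For the approximation, check each color with Lem.~\ref{lem:few}. If some color cannot be beaten on its own, the value is $0$. Otherwise, guessing a color uniformly and playing to beat it shows that $1/k\le\val(\G)\le1$.

For membership in NP we use Carath\'eodory's theorem, as is done in~\cite{BCCHM26} for multi-environment POMDPs. By Lem.~\ref{lem:hull}, the value is attained at a point of a polytope in $\mathbb{R}^k$, and this point is a convex combination of the indicator vectors of at most $k+1$ beatable sets. The algorithm guesses sets $X_1,\dots,X_{k+1}\subseteq K$. For each nonempty $X_i$, it also guesses a certificate that \PO wins the game restricted to the colors $X_i$; this problem is in NP by~\cite[Thm.~1]{AA26}. It accepts if the certificates are valid and the linear system
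\[
\alpha\ge0,\qquad \sum_{i}\alpha_i=1,\qquad \sum_{i:\,g\in X_i}\alpha_i\ge\theta\quad\text{for all }g\in K
\]
is feasible. If $\val(\G)\ge\theta$, some guess is accepted. If a guess is accepted, then mixing strategies that beat the sets $X_i$, with weights $\alpha_i$, gives $\val(\G)\ge\theta$ by Lem.~\ref{lem:hull}. \qed
\end{proof}

\section{Discussion}
The hardness of CRA games does not come from the last few colors. For each fixed $\varepsilon$, beating more than $k^\varepsilon$ colors in a game that \PO wins is already NP-hard, and under ETH no subpolynomial bound has this property. Positive approximation results will therefore need further assumptions on the arena or on the colors.

Two questions remain. The first is how many colors can be beaten in polynomial time when \PO is known to win. Lem.~\ref{lem:few} gives logarithmically many, while Prop.~\ref{prop:quasi} rules out more than $2^{(\log k)^{2/3+\delta}}$ unless NP has quasi-polynomial-time algorithms. We do not know where the truth lies between these bounds. The second concerns structured opponents. Our colors are algebraic, whereas those that motivate~\cite{AA26} are shortest-path strategies of a robot. It would be useful to know whether such colors allow a better approximation ratio.

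\end{document}
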